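# The Chambolle–Pock Algorithm in Banach Spaces Can Diverge on Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hohage and Homann extended the Chambolle–Pock algorithm to 2-convex Banach spaces. We ask whether this extension solves a consistent linear equation $Tx=y$ in infinite dimensions. With a data term $\phi(\|Tx-y\|)$ such that $\phi'(0)=0$, we prove that the iterates always converge in norm. If $\phi'(0)>0$, which includes the exact constraint, we construct a compact operator $T:\ell^r\to\ell^2$ and iterates that stay away from the solution set. Neither these iterates nor their mean values converge weakly. The construction works for arbitrarily small step sizes and for every $r\in(1,2)$ whose conjugate exponent is not an even integer.

## 1 Introduction

Let $T:X\to Y$ be a bounded linear operator between real Banach spaces, and let $y\in\operatorname{ran}T$. We write the equation $Tx=y$ as the convex problem
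$$\min_{x\in X}g(Tx),\qquad g=\phi(\|\cdot-y\|_Y).\tag{P}$$
Here $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, and vanishes exactly at $0$. We put $\phi'(0)=\lim_{t\downarrow0}\phi(t)/t\in[0,\infty]$. Typical choices are $\phi(t)=t^s/s$ with $s\ge1$, and the indicator function of $\{0\}$, which imposes the equation as a constraint.

Hohage and Homann [13] generalized the primal-dual method of Chambolle and Pock [8] by means of the normalized duality mappings $J_X$ and $J_{Y^*}$. For (P) their basic algorithm is the following.

**Algorithm 1 (CP-BS).** Given $\sigma,\tau>0$, $(x_0,p_0)\in X\times Y^*$ and $\hat x_0=x_0$, compute
$$\begin{aligned}p_{k+1}&=(\sigma\,\partial g^*+J_{Y^*})^{-1}(J_{Y^*}p_k+\sigma T\hat x_k),\\ J_Xx_{k+1}&=J_Xx_k-\tau T^*p_{k+1},\\ \hat x_{k+1}&=2x_{k+1}-x_k.\end{aligned}$$

By [13, Theorem 3], the iterates are bounded for small step sizes, and weak cluster points of the mean values $x^N=\frac1N\sum_{k=1}^Nx_k$ are solutions. Convergence of $(x_k)$ is proved there only in finite dimensions. The same restriction appears in the version for general Bregman distances by Darbon and Langlois [11, Proposition 3.1]. Related ergodic estimates can be found in [9, 16].

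For a linear equation one would expect this restriction to be unnecessary. In Hilbert spaces the constrained iteration is affine and converges in norm [2, Theorem 4.2 and Remark 4.3]. Norm convergence is also known for the Landweber iteration in Banach spaces [18] and for a heavy ball method with a strongly convex penalty [14]. The Hilbert space counterexamples to norm convergence in [2, 3, 6] use nonlinear operators, and their iterates still converge weakly. Outside Hilbert spaces, mirror descent can diverge for a specially constructed Legendre function [5], and optimistic learning algorithms can be arbitrarily slow on matrix games [7].

We show that the answer depends on the data term.

- If $\phi'(0)=0$, then $(x_k)$ converges in norm in all spaces considered in [13] (Theorem 1).
- If $\phi'(0)>0$, then both $(x_k)$ and $(x^N)$ can fail to converge weakly for $X=\ell^r$ and $Y=\ell^2$ with their standard norms (Theorem 7).

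The second result requires that $r/(r-1)$ is not an even integer. This covers all non-Hilbert exponents $r=1.75,\,1.5,\,1.25,\,1.1$ in the experiments of [13].

For small steps the algorithm follows a Hamiltonian flow, a point of view known from learning in games [1]. An oscillation of frequency $\omega$ loses a fraction $O(\omega)$ of its energy per period. In a Hilbert space different frequencies do not interact, so every oscillation dies out. A nonlinear duality mapping, however, can pass the energy on to lower and lower frequencies, so that the losses are summable.

Energy transfer along a chain of resonances is an idea from dispersive equations [10], and frequencies obeying a linear recursion occur in the shell model [19]. To produce the required interaction inside a Lebesgue space we perturb the Euclidean norm, as in Koldobsky's work [15].

Section 2 collects the tools, and Section 3 contains the convergence theorem. In Section 4 we describe interactions that can be realized in $\ell^q$. Section 5 constructs a wave that carries the energy to low frequencies, first in continuous and then in discrete time. The divergence theorem follows in Section 6.

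## 2 Preliminaries

**Bregman distance.** As in [13], the spaces $X$ and $Y^*$ are reflexive, smooth and 2-convex. For $Z\in\{X,Y^*\}$ the derivative $J_Z$ of $\frac12\|\cdot\|_Z^2$ is a bijection with inverse $J_{Z^*}$, and there is $C_Z>0$ with
$$\mathcal B_Z(z,x):=\tfrac12\|z\|^2-\tfrac12\|x\|^2-\langle z-x,J_Zx\rangle\ge\tfrac{C_Z}2\|z-x\|^2.\tag{1}$$
We will use the three-point identity
$$\mathcal B_Z(z,x)-\mathcal B_Z(z,x')=\mathcal B_Z(x',x)+\langle z-x',J_Zx'-J_Zx\rangle.\tag{2}$$
On $\ell^q$ we have $Jw=\|w\|^{2-q}|w|^{q-2}w$, componentwise.

**Cosine transform.** Let $\nu>0$ not be an even integer. Then
$$\Psi_0\mapsto\int_{S^{d-1}}|\langle\cdot,\gamma\rangle|^\nu\,\Psi_0(\gamma)\,d\gamma\tag{3}$$
is a topological automorphism of the Fréchet space of even $C^\infty$ functions on $S^{d-1}$, see [17]. Indeed, on spherical harmonics of even degree $j$ it acts as multiplication by
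$$(-1)^{j/2}\,\frac{2\pi^{(d-1)/2}\,\Gamma(\frac{\nu+1}2)\,\Gamma(\frac{j-\nu}2)}{\Gamma(-\frac\nu2)\,\Gamma(\frac{j+d+\nu}2)},$$
which is nonzero and of exact order $j^{-\nu-d/2}$.

**Two classical facts.** The Richter–Tchakaloff theorem [4] concerns a probability measure on $\mathbb R^d$ and finitely many integrable functions. It provides a finitely supported probability measure that gives these functions the same integrals. Hardy's Tauberian theorem [12] states that a real sequence with increments $O(1/k)$ converges if its arithmetic means converge.

## 3 A convergence result

Let $x^\dagger$ be the unique minimizer of $\mathcal B_X(\cdot,x_0)$ on $\{x:Tx=y\}$. Its optimality condition is
$$J_Xx^\dagger-J_Xx_0\in(\ker T)^\perp=\overline{\operatorname{ran}T^*}.$$
For $x_0=0$ it is the minimum norm solution.

**Theorem 1.** *If $\phi'(0)=0$ and $\sigma\tau\|T\|^2<C_XC_{Y^*}$, then the iterates of Algorithm 1 satisfy $\|x_k-x^\dagger\|\to0$ and $\|p_k\|\to0$.*

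**Proof.** We have $g^*(p)=\langle y,p\rangle+\phi^*(\|p\|)$ with $\phi^*(s)=\sup_{t\ge0}(st-\phi(t))\ge0$. Hence there are $u_k\in Y$, $k\ge1$, such that
$$T\hat x_k-y=\frac{J_{Y^*}p_{k+1}-J_{Y^*}p_k}\sigma+u_{k+1},\qquad d_k:=\langle u_k,p_k\rangle=\phi(\|u_k\|)+\phi^*(\|p_k\|).\tag{4}$$

We begin with the usual energy estimate [9, 13]. Put
$$E_k=\frac{\mathcal B_X(x^\dagger,x_k)}\tau+\frac{\mathcal B_{Y^*}(0,p_{k+1})}\sigma-\langle T(x_k-x^\dagger),p_{k+1}\rangle.$$
By (2) and (4),
$$E_k-E_{k+1}=\frac{\mathcal B_X(x_{k+1},x_k)}\tau+\frac{\mathcal B_{Y^*}(p_{k+2},p_{k+1})}\sigma-\langle T(x_{k+1}-x_k),p_{k+2}-p_{k+1}\rangle+d_{k+2}.$$
In both formulas, (1) and Young's inequality bound the modulus of the bilinear term by the sum of the two Bregman terms times $(\sigma\tau\|T\|^2/(C_XC_{Y^*}))^{1/2}<1$. Thus $E_k$ decreases to some $E_\infty\ge0$, the iterates are bounded, $x_{k+1}-x_k\to0$, and $\sum d_k<\infty$.

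Since $\phi'(0)=0$, both $\phi$ and $\phi^*$ are positive and nondecreasing on $(0,\infty)$. It follows that $u_k\to0$ and $p_k\to0$. Consequently $Tx_k\to y$ by (4), and $\mathcal B_X(x^\dagger,x_k)\to\tau E_\infty$. It remains to prove $E_\infty=0$.

Fix $K$ and set $P_k=\sum_{j=K+1}^kp_j$, so that $J_Xx_k-J_Xx_K=-\tau T^*P_k$. As $J_Xx_K-J_Xx^\dagger\in\overline{\operatorname{ran}T^*}$, we have $\langle x_k-x^\dagger,J_Xx_K-J_Xx^\dagger\rangle\to0$. Moreover,
$$\langle x_k-x^\dagger,J_Xx_k-J_Xx^\dagger\rangle\ge\mathcal B_X(x^\dagger,x_k).$$
Because $\hat x_k-x_k\to0$ and $T^*P_k$ is bounded, we obtain
$$E_\infty\le\liminf_{k\to\infty}\,\langle y-T\hat x_k,P_k\rangle.\tag{5}$$
On the other hand, (4) and summation by parts give
$$\sum_{k=K+1}^N\langle y-T\hat x_k,P_k\rangle=\frac1\sigma\Big(\sum_{k=K+1}^N\|p_k\|^2-\langle J_{Y^*}p_{N+1},P_N\rangle\Big)-\sum_{K<j\le k\le N}\langle u_{k+1},p_j\rangle.$$
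The bracket is $o(N)$, since $p_k\to0$. By the Fenchel–Young inequality, $|\langle u_{k+1},p_j\rangle|\le\phi(\|u_{k+1}\|)+\phi^*(\|p_j\|)$. So the last sum has modulus at most $N\sum_{j>K}d_j$. Dividing by $N$ and using (5) yields $E_\infty\le\sum_{j>K}d_j$. Now let $K\to\infty$. ∎

## 4 Prescribed interactions in $\ell^q$

From now on $q>2$ is not an even integer.

**Notation.** Let $\mathbb D$ be the space of finitely supported sequences $a=(a_n)_{n\in\mathbb Z}$ with $a_n\in\mathbb C^2$. We regard it as a real inner product space with Euclidean norm $|\cdot|$. Let $\Sigma$ be the shift, $(\Sigma a)_n=a_{n-1}$. We need the subspaces
$$F_j=\{a:\operatorname{supp}a\subset[j-1,j+2]\},\qquad H=\{a:\operatorname{supp}a\subset[-3,3]\},$$
of real dimensions $16$ and $28$. Functions on $H$ are extended to $\mathbb D$ by composition with the coordinate projection.

Let $\mathcal U$ be the space of even functions on $H$ that are smooth away from $0$ and positively homogeneous of degree $q-2$. It carries the $C^\infty$ topology of the unit sphere. For a sequence $\mathbf U=(U_n)_{n\in\mathbb Z}$ in $\mathcal U$ we define
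$$Q_{\mathbf U}(a)=|a|^q+\sum_n|a_n|^2\,U_n(\Sigma^{-n}a),\qquad R(a)=\sum_l\big(|a_{<l}|^q+|a_{\ge l}|^q-|a|^q\big),$$
where $a_{<l}$ and $a_{\ge l}$ are the truncations of $a$. We write $Q_U$ if all $U_n$ equal $U$.

These functions are $q$-homogeneous and of class $C^2$ on each finite-dimensional coordinate subspace. The symbol $\nabla$ denotes the sequence of all partial derivatives. The gradient of the $n$-th summand in $Q_{\mathbf U}$ vanishes where $a_n=0$, and $\nabla R(a)$ is supported in $\operatorname{supp}a$.

Let $\mathcal G$ be the centered isotropic Gaussian density on $H$, scaled such that $\int|\langle a,\gamma\rangle|^q\mathcal G(\gamma)\,d\gamma=|a|^q$. Let $\Delta_0$ be the Laplacian in the variable $\gamma_0\in\mathbb C^2=\mathbb R^4$.

**Lemma 2.** *There is an open neighborhood $\mathcal O$ of $0$ in $\mathcal U$ such that for every $U\in\mathcal O$ some $\Psi\in C_c^\infty(H)$ satisfies $|\Delta_0\Psi|\le\mathcal G$ and*
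$$\int_H|\langle a,\gamma\rangle|^q\,\Delta_0\Psi(\gamma)\,d\gamma=7|a_0|^2U(a),\qquad a\in H.$$

**Proof.** Let $\Psi_0$ be the preimage of $7U/(q(q-1))$ under (3), with $\nu=q-2$ and $d=28$. Fix $b\in C_c^\infty(1,2)$ with $\int b(t)t^{q+25}dt=1$, and put $\Psi(\gamma)=b(|\gamma|)\Psi_0(\gamma/|\gamma|)$. The identity follows by integration by parts from
$$\Delta_0|\langle a,\gamma\rangle|^q=q(q-1)|a_0|^2|\langle a,\gamma\rangle|^{q-2}.$$
The function $\Psi$ is supported in a fixed annulus and depends linearly and continuously on $U$. This gives the bound for $U$ near $0$. ∎

We shrink $\mathcal O$ so that its elements are bounded by $\frac12$ on the unit sphere. Then $Q_{\mathbf U}(a)\ge\frac12|a|^q$ whenever all $U_n$ lie in $\mathcal O$.

**Lemma 3.** *Let $U_n\in\mathcal O$ for all $n$, let $L\ge1$ be an integer, and let $a^k\in F_{j_k}$ with $j_k\to\infty$. Then there is a linear map $S:\mathbb D\to\ell^q$ such that*
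$$\|S\,\cdot\|^q\qquad\text{and}\qquad Q_{\mathbf U}+\frac1{7L}R$$
*have the same value and the same gradient at every $a^k$. Moreover, $\|Sa\|\le C_q\sum_n|a_n|$, where $C_q$ depends only on $q$.*

**Proof.** Let $\Psi_n$ correspond to $U_n$ by Lemma 2. For $l\in\mathbb Z$, split $I_l=\{l,\dots,l+7L-1\}$ into $L$ blocks of seven consecutive indices. Give the block with center $n$ the shifted probability density $\mathcal G+\Delta_0\Psi_n$. Let $\mathsf P_l$ be the product measure on the sequences supported in $I_l$, and consider
$$\frac1{7L}\sum_l\int|\langle a,\gamma\rangle|^q\,d\mathsf P_l(\gamma).\tag{6}$$
Its gradient is obtained by replacing the integrand with $q|\langle a,\gamma\rangle|^{q-2}\langle a,\gamma\rangle\gamma$. We compute this gradient at $a\in F_j$ by expanding the products of densities.

The purely Gaussian terms contribute the gradient of $\frac1{7L}\sum_l|a_{I_l}|^q$, which is supported in $\operatorname{supp}a$. On $F_j$ one of $a_{<l}$ and $a_{\ge l+7L}$ vanishes, so
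$$|a_{I_l}|^q=\big(|a_{<l}|^q+|a_{\ge l}|^q-|a|^q\big)+\big(|a_{<l+7L}|^q-|a_{<l}|^q\big).$$
The sum over $l$ equals $R(a)+7L|a|^q$.

A term containing the correction of a block with center $n$ vanishes if $a_n=0$, because the integrand is then affine in $\gamma_n$. For each $l$, at most one center has $a_n\ne0$, and in that case $a$ is supported in its block. By Lemma 2 this correction contributes the gradient of $7|a_n|^2U_n(\Sigma^{-n}a)$. The components outside the block vanish, since the Gaussians are centered. Every $n$ is a center for exactly $L$ values of $l$. Hence (6) has the required gradient.

For fixed $l$, only finitely many $a^k$ have support meeting $I_l$. By the Richter–Tchakaloff theorem we can replace $\mathsf P_l$ by a finitely supported probability measure that preserves the gradient integrals at all $a^k$ and the moments $\int|\gamma_n|^q\,d\mathsf P_l$, $n\in I_l$. After this replacement, (6) is a countable sum of $q$-th powers of moduli of linear functionals. These functionals define $S$.

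The values at $a^k$ agree by Euler's identity. The block densities are at most $2\mathcal G$, so the preserved moments are bounded in terms of $q$. Each $n$ lies in $7L$ of the sets $I_l$. This gives the bound on $\|Sa\|$ when $a$ has a single nonzero entry, and the triangle inequality gives it in general. ∎

## 5 A traveling wave and its discretization

Let
$$\Lambda=1+\sqrt2,\qquad\omega_n=\Lambda^{-n},\qquad(\Omega a)_n=\omega_na_n.$$
These frequencies satisfy the resonance relation $\omega_n=2\omega_{n+1}+\omega_{n+2}$, and $\Omega\Sigma^j=\omega_j\Sigma^j\Omega$.

**Lemma 4.** *Every neighborhood of $0$ in $\mathcal U$ contains a function $U\in\mathcal O$ for which there are a smooth curve $\mathbf a:(0,\infty)\to\mathbb D$ and an interval $I=[t_-,t_+]$, $t_+=\Lambda t_-$, with the following properties. Here $V=\frac12Q_U^{2/q}$.*

*(a) $|\mathbf a(t)|=1$, $\mathbf a(\Lambda t)=\Sigma\mathbf a(t)$, $\mathbf a(I)\subset F_0$, and $\mathbf a(t)\ne\pm\mathbf a(t')$ for $t\ne t'$.*

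*(b) $\ddot{\mathbf a}=-\Omega^2\nabla V(\mathbf a)$, and $Q_U(\mathbf a(t))$ is not constant on $I$.*

*(c) $\nabla Q_U(a)\in F_0$ for all $a\in F_0$ sufficiently close to $\mathbf a(I)$.*

*(d) At some interior point $t_*$ of $I$, the entry $\mathbf a_0$ is nonzero and $\mathbf a,\dot{\mathbf a},\ddot{\mathbf a}$ are linearly independent.*

**Proof.** *Step 1: the amplitudes.* Choose an even function $\zeta\ge0$ with support $[-1,1]$ and smooth square root, which decreases strictly on $[0,1]$ and satisfies $\sum_n\zeta(\cdot-n)=1$. All derivatives of $\zeta$ of positive order vanish at the integers. For $s>0$ write $u=\log_\Lambda s$, and put
$$\chi(s)=\frac{\Lambda^2\zeta(u)+\zeta(u+1)}{\Lambda^2+1},\qquad\rho=\sqrt\chi.$$
The function $\rho$ is smooth, and it is positive exactly for $-2<u<1$. Furthermore,
$$\sum_n\chi(\omega_ns)=1,\qquad\sum_n(-\Lambda^2)^n\chi(\omega_ns)=0.\tag{7}$$

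The function $D(s)=\sum_n(\rho'^2-\rho\rho'')(\omega_ns)$ satisfies $D(\Lambda s)=D(s)$. Choose $K>\max D$ and a function $\psi$ with $\psi'=\sqrt{(K-D)/2}$. Define
$$\beta=\rho\,(\cos\psi,\sin\psi)\in\mathbb R^2\subset\mathbb C^2.$$
The vectors $\beta$ and $\beta'$ are linearly independent wherever $\rho>0$. Since $|\beta'|^2-\beta\cdot\beta''=\rho'^2-\rho\rho''+2\chi\psi'^2$, we have
$$\sum_n(|\beta'|^2-\beta\cdot\beta'')(\omega_ns)=K.\tag{8}$$

*Step 2: the phases.* The group
$$\Theta=\{\theta\in(\mathbb R/2\pi\mathbb Z)^{\mathbb Z}:\theta_n=2\theta_{n+1}+\theta_{n+2}\text{ for all }n\}$$
is a two-dimensional torus, on which any two consecutive entries are coordinates. It contains $(\omega_nt)_n$ for every $t$, and also the constant sequence $\pi$. Its tangent space is spanned by $(\omega_n)_n$ and $((-\Lambda)^n)_n$. For a parameter $\eta>0$ set
$$m(s,\theta)_n=e^{i\theta_n}\beta(\omega_ns),\qquad G(s,\theta)_n=e^{i\theta_n}(\beta-2i\eta\beta'-\eta^2\beta'')(\omega_ns).$$
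Then $|m|=1$, and both $m$ and $G$ lie in $F_j$ if $|u-j|<1$.

The map $m$ is injective. Indeed, its first nonzero entry has index $\lfloor u\rfloor$, and the modulus of this entry determines $u$. The next entry is nonzero as well, and these two entries determine $\theta$.

The map $m$ is also an immersion. After the phases are removed, $\partial_sm$ is real and nonzero, whereas the derivative in any nonzero direction of $\Theta$ is imaginary and nonzero.

Put
$$A(s)=\langle G,m\rangle=1-\eta^2\sum_n(\beta\cdot\beta'')(\omega_ns).$$
We claim that
$$\langle G,dm\rangle=\tfrac12\,dA.\tag{9}$$
In a tangent direction $\vartheta$ of $\Theta$, the left side equals
$$-2\eta\sum_n\vartheta_n(\beta\cdot\beta')(\omega_ns)=-\eta\,\frac d{ds}\sum_n\frac{\vartheta_n}{\omega_n}\chi(\omega_ns),$$
which vanishes by (7). In the direction of $s$, it equals
$$\frac12\frac d{ds}\sum_n(|\beta|^2-\eta^2|\beta'|^2)(\omega_ns),$$
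which is $\frac12A'(s)$ by (7) and (8). This proves (9).

Next we show that $A$ is not constant. By (8) and $\chi''=2|\beta'|^2+2\beta\cdot\beta''$,
$$A=1+\eta^2\Big(\frac K2-\frac Z4\Big),\qquad Z(s)=\sum_n\chi''(\omega_ns).$$
Here $Z(\Lambda s)=Z(s)$ and $Z(1)=0$, while
$$\int_1^\Lambda Z(s)\frac{ds}s=\int_0^\infty\frac{\chi''(s)}s\,ds=2\int_0^\infty\frac{\chi(s)}{s^3}\,ds>0.$$

*Step 3: the potential.* Since $m$ is an injective immersion on the compact set $\{-3\le u\le2\}\times\Theta$, the image $M$ of the part $-3<u<2$ is an embedded submanifold of the unit sphere of $H$. It satisfies $M=-M$ and does not depend on $\eta$. Let $M'$ be its compact part $-\frac52\le u\le\frac32$.

The nearest point projection $\Pi$ onto $M$ is smooth near $M'$. As $\Pi a$ maximizes $\langle a,\cdot\rangle$ on $M$, the map $\Pi$ is defined on a symmetric conic neighborhood of $M'$, where it is odd and $0$-homogeneous. For small $\eta$, regard $\xi=G/\sqrt A-m$ as a smooth odd function on $M$, and put
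$$N(a)=|a|+\langle\xi(\Pi a),a\rangle.$$
From $\langle\xi,m\rangle=\sqrt A-1$ and (9) we get $\langle d\xi,m\rangle=0$. Thus the derivative of $\Pi$ does not contribute to $\nabla N$ at points of $M'$, and
$$N=\sqrt A,\qquad\nabla N=G/\sqrt A\qquad\text{on }M'.$$

Define $U$ as $(N^q-|\cdot|^q)/|\cdot|^2$ times a fixed smooth, even, $0$-homogeneous cutoff that is supported in the domain of $\Pi$ and equals $1$ near $M'$. Then $U\to0$ in $\mathcal U$ as $\eta\to0$, and we fix a sufficiently small $\eta$. On $M'$,
$$U=A^{q/2}-1,\qquad\nabla U=qA^{q/2-1}G-qm-2(A^{q/2}-1)m.$$
For any $(s,\theta)$ and any $n$ with $m_n\ne0$, the point $\Sigma^{-n}m$ belongs to $M'$. The expressions above commute with shifts. Using $\sum|m_n|^2=1$, we therefore obtain for all $(s,\theta)$
$$Q_U(m)=A^{q/2},\qquad\nabla Q_U(m)=qA^{q/2-1}G,\qquad\nabla V(m)=G.\tag{10}$$

*Step 4: the curve.* Let
$$\mathbf a(t)=m\big(\eta t,(\omega_nt)_n\big),\qquad t_\pm=\Lambda^{\pm1/2}/\eta,\qquad t_*=1/\eta.$$
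Assertion (a) follows from Step 2. Differentiating $\mathbf a_n(t)=e^{i\omega_nt}\beta(\eta\omega_nt)$ twice gives $\ddot{\mathbf a}=-\Omega^2G$. So (b) follows from (10) and the nonconstancy of $A$.

At $t_*$, the zeroth entries of $\mathbf a,\dot{\mathbf a},\ddot{\mathbf a}$ have imaginary parts $0$, $\beta(1)$, $2\eta\beta'(1)$ after division by $e^{it_*}$. The last two are independent and $\mathbf a_0(t_*)\ne0$, which proves (d).

For (c), only the summands $n=-1,0,1,2$ of $Q_U$ matter. For these, $\Sigma^{-n}a$ lies in $F_{-n}\subset H$ and is close to the part $|u+n|\le\frac12$ of $M'$. Near this part, $\Pi$ takes its values in the part $|u+n|<1$ of $M$, where $m$ and $\xi$ lie in $F_{-n}$. Hence $\Pi$, $N$ and $U$ are locally invariant under the orthogonal reflection of $H$ in $F_{-n}$. It follows that $\nabla U(\Sigma^{-n}a)\in F_{-n}$. ∎

Put $\mathbf v=-\Omega^{-1}\dot{\mathbf a}$ and $\mathbf z=(\mathbf a,\mathbf v)$. Then $\mathbf z(t_+)=\Sigma\mathbf z(t_-)$, and on $I$ the curve $\mathbf z$ solves
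$$\dot a=-\Omega v,\qquad\dot v=\Omega\nabla V(a)\tag{11}$$
in the $32$-dimensional space $F_0\times F_0$. For the rest of this section, gradients are taken in $F_0$.

In order to compensate discretization errors exactly, we add parameters to the potential. Given $U^1,\dots,U^{31}\in\mathcal U$ and $\lambda\in\mathbb R^{31}$, let
$$Q_\lambda(a)=Q_U(a)+|a_0|^2\sum_i\lambda_iU^i(a).$$
For small $\lambda$, replace $V$ by $\frac12Q_\lambda^{2/q}$ in (11) and start from $\mathbf z(t_-)$ at time $t_-$. Denote the state at time $t_+$ by $\Phi(\lambda)$.

**Lemma 5.** *The functions $U^i$ can be chosen such that the following holds.*

*(a) Each $U^i$ is invariant under the reflection of $H$ in $F_0$. It vanishes near $\mathbf a(t)$ for all $t\in[\Lambda^{-2}t_-,t_-]\cup[t_+,\Lambda t_+]$.*

*(b) The map $(\lambda,\mu)\mapsto\Phi(\lambda)-\mu\,\mathbf z(t_+)$ has an invertible derivative at its zero $(0,1)$.*

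**Proof.** Consider even $2$-homogeneous functions $W$ on $F_0$ that are smooth away from $0$ and supported in a narrow double cone around $\mathbf a(t_*)$. Each such $W$ is the first variation of the potential caused by the choice
$$U^i=q\,Q_U^{1-2/q}\,W/|a_0|^2\qquad\text{on }F_0.$$
We extend this function to $H$ by composing it with the projection onto $F_0$ and multiplying it by a cutoff function of $\operatorname{dist}(a,F_0)^2/|a|^2$. If the cone and the cutoff are narrow enough, (a) follows from Lemma 4(a).

It now suffices to show that $\mathbf z(t_+)$ and the variations of the final state caused by all such $W$ span $F_0\times F_0$. We can then select $31$ variations that complete $\mathbf z(t_+)$ to a basis.

The variation $b$ of $\mathbf a$ solves
$$\ddot b+\Omega^2V''(\mathbf a)b=-\Omega^2\nabla W(\mathbf a),\qquad b(t_-)=\dot b(t_-)=0.$$
Every linear functional of the final state is the value at $t_+$ of
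$$[b,\xi]=\langle\Omega^{-2}b,\dot\xi\rangle-\langle\Omega^{-2}\dot b,\xi\rangle$$
for some solution $\xi$ of the homogeneous equation. We have $\frac d{dt}[b,\xi]=\langle\nabla W(\mathbf a),\xi\rangle$. So a functional that annihilates all variations satisfies
$$\int_I\langle\nabla W(\mathbf a),\xi\rangle\,dt=0\qquad\text{for all }W.\tag{12}$$

Near the ray through $\mathbf a(t_*)$ we use coordinates $a=\varrho\,(\mathbf a(t)+\nu)$, with $\nu$ in a fixed complement of $\operatorname{span}\{\mathbf a(t_*),\dot{\mathbf a}(t_*)\}$. We may take $W=\varrho^2w(t,\nu)$, extended evenly, for any smooth $w$ supported near $(t_*,0)$. By Lemma 4(a), only times near $t_*$ contribute to (12). For these times write $\xi=\alpha_1\mathbf a+\alpha_2\dot{\mathbf a}+\xi^\perp$, with $\xi^\perp$ in the complement. Then (12) becomes
$$\int\big(2\alpha_1w+\alpha_2\,\partial_tw+\partial_\nu w\cdot\xi^\perp\big)(t,0)\,dt=0.$$
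Hence $\xi^\perp=0$ and $\dot\alpha_2=2\alpha_1$ near $t_*$.

The curve $\dot{\mathbf a}$ solves the homogeneous equation. So does $\mathbf a$, because $V''(a)a=\nabla V(a)$. Inserting $\xi$ into that equation therefore gives
$$\ddot\alpha_1\,\mathbf a+(2\dot\alpha_1+\ddot\alpha_2)\,\dot{\mathbf a}+2\dot\alpha_2\,\ddot{\mathbf a}=0.$$
By Lemma 4(d), $\dot\alpha_2=0$, and thus $\alpha_1=0$. So $\xi$ is a constant multiple of $\dot{\mathbf a}$ near $t_*$, and by uniqueness on all of $I$. Finally,
$$[\mathbf a,\dot{\mathbf a}]=-2V(\mathbf a)-|\mathbf v|^2\ne0.$$
If the functional also annihilates $\mathbf z(t_+)$, then $\xi=0$. ∎

For a potential $\mathcal V$ and a step size $h>0$, consider the following discretization of (11), with $z^k=(a^k,v^k)$:
$$a^{k+1}=a^k-h\Omega\big(v^k+h\Omega\nabla\mathcal V(a^k)\big),\qquad v^{k+1}=v^k+h\Omega\nabla\mathcal V(a^{k+1}).\tag{13}$$
We apply it in $F_0\times F_0$ to
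$$V_{\lambda,\kappa,c}=\tfrac12\,(c^q+Q_\lambda+\kappa R)^{2/q}.$$

**Lemma 6.** *For every sufficiently small $\delta>0$ there are $\varepsilon_0,C>0$ with the following property. Let $0<h\le\varepsilon_0$, $0\le\kappa,c\le\varepsilon_0$ and $k_h=\lfloor(t_+-t_-)/h\rfloor$. Then there are $\lambda$ and $\mu$ with $|\lambda|\le\delta$ and $|\mu-1|\le Ch$ such that the solution of (13) with $\mathcal V=V_{\lambda,\kappa,c}$ and $z^0=\mathbf z(t_-)$ satisfies*
$$|z^k-\mathbf z(t_-+kh)|\le\delta\quad(0\le k\le k_h),\qquad z^{k_h}=\mu\,\Sigma\mathbf z(t_-).$$

**Proof.** Let $\Xi$ be the map in Lemma 5(b), and let $B$ be its derivative at $(0,1)$. Choose a closed ball around $(0,1)$ of radius $\varrho\le\delta$ such that $\mathrm{id}-B^{-1}\Xi$ maps it into the concentric ball of radius $\varrho/2$. For small $\varrho$, the corresponding solutions of the differential equation also stay within $\delta/2$ of $\mathbf z$.

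Near $\mathbf a(I)$, the potentials $V_{\lambda,\kappa,c}$ are uniformly bounded in $C^2$ and tend to $V_{\lambda,0,0}$ in $C^1$ as $\kappa,c\to0$. A step of (13) differs from an Euler step by $O(h^2)$. By Gronwall's lemma, the discrete solutions converge to the continuous ones as $(h,\kappa,c)\to0$, uniformly in time and in $\lambda$.

In particular, the continuous map $\tilde\Xi(\lambda,\mu)=z^{k_h}-\mu\mathbf z(t_+)$ tends to $\Xi$ uniformly on the ball. For small $\varepsilon_0$, the map $\mathrm{id}-B^{-1}\tilde\Xi$ sends the ball into itself. Brouwer's theorem provides a zero of $\tilde\Xi$.

It remains to estimate $\mu$. The energy $E(a,v)=V_{\lambda,\kappa,c}(a)+\frac12|v|^2$ changes by $O(h^2)$ in each step, because the first order terms cancel. Its total change is therefore $O(h)$. By Lemma 5(a) and the shift invariance of $Q_U$ and $R$, the final energy equals $E(\mu\mathbf z(t_-))$. Both summands of this expression increase with $\mu$. Hence
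$$\tfrac12\,|\mu^2-1|\,|\mathbf v(t_-)|^2\le|E(\mu\mathbf z(t_-))-E(\mathbf z(t_-))|=O(h).$$
The formula for $\mathbf a$ shows that $|\mathbf v|\ge1$, and the assertion follows. ∎

## 6 Divergence of the algorithm

**Theorem 7.** *Let $1<r<2$, and assume that $q=r/(r-1)$ is not an even integer. Let $X$ be an infinite-dimensional $L^r$ space, for instance $\ell^r$, and let $Y$ be an infinite-dimensional Hilbert space. Let $\phi'(0)>0$, $y=0$ and $\sigma,\tau,\varepsilon>0$.*

*Then there are a compact operator $T:X\to Y$ with $\|T\|\le\varepsilon$ and initial values with $0<\|x_0\|\le\varepsilon$ and $\|p_0\|\le\varepsilon$ for which Algorithm 1 has the following properties:*

- *$\operatorname{dist}(x_k,\ker T)\ge(1-\varepsilon)\|x_0\|$ for all $k$.*
- *Neither $(x_k)$ nor the sequence of mean values $(x^N)$ converges weakly.*

**Proof.** *Reductions.* It suffices to construct a bounded solution of
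$$p_{k+1}=p_k+T\hat x_k,\qquad J_Xx_{k+1}=J_Xx_k-T^*p_{k+1}\tag{14}$$
with $x_0\ne0$, with the two stated properties, and with $\|T\|$ arbitrarily small. Replacing $T$ by $T/\sqrt{\sigma\tau}$ and $p_k$ by $\sqrt{\sigma/\tau}\,p_k$ then introduces the step sizes. The recursion is positively homogeneous, so the solution can be scaled down as far as we wish. On the ball of radius $\phi'(0)$ the nonnegative function $g^*$ vanishes, and its resolvent is the identity. Thus a sufficiently small solution is generated by Algorithm 1.

We may also assume $X=\ell^r$ and $Y=\ell^2$. For a general $X$, choose disjointly supported unit vectors $f_i\in X$, and define $\iota x=\sum x(i)f_i$ and $Pf=(\langle f,J_Xf_i\rangle)_i$. Then $\iota:\ell^r\to X$ is an isometry, $\|P\|=1$, $P\iota=\mathrm{id}$, and $J_X\iota=P^*J_{\ell^r}$. Hence $(\iota x_k,p_k)$ solves (14) for $TP$ and inherits both properties. A general $Y$ contains $\ell^2$ isometrically.

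*The trajectory.* Fix $U$ from Lemma 4 and $U^1,\dots,U^{31}$ from Lemma 5. Choose $\delta\le\frac12$ small enough for Lemma 6 and such that $U+\sum\lambda_iU^i\in\mathcal O$ for $|\lambda|\le\delta$. We also require that the neighborhoods in Lemma 4(c) and Lemma 5(a) have radius larger than $\delta$. Then choose
$$\kappa=\frac1{7L}\le\varepsilon_0,\qquad0<c\le\frac{\varepsilon_0}2,\qquad0<h\le\varepsilon_0.$$
We take $h$ so small that, with $h_j=h\omega_j$, all partial products of $\prod_{j\ge0}(1\pm Ch_j)$ lie in $[1-\delta,1+\delta]$.

Put $\mu_0=1$. In stage $j=0,1,\dots$ apply Lemma 6 with the parameters $(h_j,\kappa,c/\mu_j)$. This yields a vector $\lambda^j$, a factor $\mu$ and a finite trajectory. Set $\mu_{j+1}=\mu\mu_j$, and apply $\mu_j\Sigma^j$ to the trajectory. The resulting piece lies in $F_j\times F_j$ and runs from $\mu_j\Sigma^j\mathbf z(t_-)$ to $\mu_{j+1}\Sigma^{j+1}\mathbf z(t_-)$. By induction $|\mu_j-1|\le\delta$, so the construction continues. Joining the pieces gives a bounded sequence $(a^k,v^k)_{k\ge0}$.

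Let $U_n=U+\sum_i\lambda_i^nU^i$ for $n\ge0$ and $U_n=U$ for $n<0$. Define
$$Q=Q_{\mathbf U}+\kappa R,\qquad\mathcal V=\tfrac12(c^q+Q)^{2/q}.$$
In stage $j$ we have $a^k=\mu_j\Sigma^jb$, where $b\in F_0$ is within $\delta$ of $\mathbf a(I)$. The parameters $\lambda^n$ with $n\ne j$ affect neither $Q(a^k)$ nor $\nabla Q(a^k)$. Indeed, either $a^k_n=0$, or $n-j\in\{-1,1,2\}$ and Lemma 5(a) applies. By Lemma 4(c) and the reflection symmetry of the $U^i$, the full gradient $\nabla Q(a^k)$ lies in $F_j$. Therefore
$$Q(a^k)=\mu_j^q\,(Q_{\lambda^j}+\kappa R)(b),\qquad\nabla\mathcal V(a^k)=\mu_j\Sigma^j\,\nabla_{F_0}V_{\lambda^j,\kappa,c/\mu_j}(b).\tag{15}$$
Since $h\Omega\Sigma^j=h_j\Sigma^j\Omega$, the whole sequence solves (13) in $\mathbb D\times\mathbb D$, with the single potential $\mathcal V$ and the single step size $h$.

*The operator.* Let $S$ be given by Lemma 3. We add to $\ell^q=X^*$ one coordinate that is not used by $S$, with unit vector $e_*$. Identify $Y$ with the square summable $\mathbb C^2$-valued sequences indexed by $n\ge-1$, and define $T$ by
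$$T^*=hS\Omega.$$
This is a sum of operators of rank at most four with norms at most $C_qh\omega_n$. So $T$ is compact, and $\|T\|\le C_qh\sum_{n\ge-1}\omega_n$. Set
$$w_k=ce_*+Sa^k,\qquad x_k=J_{X^*}w_k,\qquad p_0=v^0,\qquad p_{k+1}=v^k+Tx_k.$$
By Lemma 3, the function $\frac12\|ce_*+S\,\cdot\|^2$ has gradient $\nabla\mathcal V(a^k)$ at $a^k$. This means that $Tx_k=h\Omega\nabla\mathcal V(a^k)$. Now (13) gives
$$w_{k+1}=w_k-T^*p_{k+1},\qquad v^{k+1}=v^k+Tx_{k+1}.$$
Hence $p_1=p_0+Tx_0$, and $p_{k+1}=p_k+T(2x_k-x_{k-1})$ for $k\ge1$. This is (14).

*Distance to the solutions.* Since $Sa^k\in\operatorname{ran}T^*$, every $\bar x\in\ker T$ satisfies
$$\langle x_k-\bar x,Sa^k\rangle=\|w_k\|^{2-q}\|Sa^k\|^q.$$
Thus $\operatorname{dist}(x_k,\ker T)\ge\|w_k\|^{2-q}\|Sa^k\|^{q-1}$. Here $\|Sa^k\|^q=Q(a^k)$ and $\|x_k\|^q=\|w_k\|^q=c^q+Q(a^k)$. By (15), these numbers are uniformly as close to $1$ as we wish if first $U$, then $\delta$, and then $\kappa$ and $c$ are taken small. This proves the first property.

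*Failure of weak convergence.* With $U$ fixed, let $\Delta>0$ be the oscillation of $Q_U(\mathbf a(t))$ on $I$, see Lemma 4(b). Take $\delta$ and $\kappa$ so small that, at the $i$-th point of every stage $j$,
$$|Q(a^k)-Q_U(\mathbf a(t_-+ih_j))|\le\Delta/4.$$
This is possible by (15). As $h_j\to0$, we obtain
$$\limsup_kQ(a^k)-\liminf_kQ(a^k)\ge\Delta/2.$$
Consequently the coordinate
$$\langle x_k,e_*\rangle=c^{q-1}\big(c^q+Q(a^k)\big)^{(2-q)/q}$$
does not converge.

By (13) and (15), the increments of this coordinate in stage $j$ are $O(h_j)$. In that stage $k\le\sum_{i\le j}(t_+-t_-)/h_i=O(1/h_j)$, so the increments are $O(1/k)$. By Hardy's theorem, $\langle x^N,e_*\rangle$ does not converge either. ∎

Together, Theorems 1 and 7 determine which data terms guarantee convergence.

**Corollary 8.** *Let $X$ and $Y$ be as in Theorem 7. Consider Algorithm 1 for all $T$, all $y\in\operatorname{ran}T$, all initial values, and all step sizes with $\sigma\tau\|T\|^2<C_XC_{Y^*}$. The following are equivalent:*

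1. *$\phi'(0)=0$.*
2. *$(x_k)$ always converges in norm.*
3. *$(x_k)$ always converges weakly.*
4. *$(x^N)$ always converges weakly.*

*In particular, for the data terms $\frac1s\|Tx-y\|^s$ with $s\ge1$, these properties hold exactly when $s>1$.*

The Bessel potential spaces $H^{s,r}(\mathbb T^d)$ used in [13] are isometric to $L^r$, so they are included.

**Remark 9.** A non-Hilbert data space alone can also destroy norm convergence. In the proof of Theorem 7 put $v^{-1}=v^0-Tx_0$, and define
$$x'_k=-v^{k-1},\qquad p'_{k+1}=x_k\quad(k\ge0),\qquad J_{\ell^r}p'_0=w_0-T^*x'_0.$$
Since $p_{k+1}=2v^k-v^{k-1}$, these are the iterates of Algorithm 1 with $\sigma=\tau=1$ for the constraint $T^*x'=0$, where $T^*:\ell^2\to\ell^q$. The supports of the $x'_k$ move to infinity while their norms stay bounded and bounded away from zero. So $x'_k$ converges to $0$ weakly but not in norm.

**Remark 10.** Theorem 7 uses particular initial values. It does not assert that divergence is typical, or that it occurs for $x_0=0$ and $p_0=0$. The exponents $r=\frac43,\frac65,\frac87,\dots$ also remain open. For them the transform (3) has finite rank, and the proof of Lemma 2 fails.
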